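# The Budget–Reward Frontier for Incentivizing Exploration with Private Heterogeneous Utilities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we ask how much welfare a limited budget can buy when exploration must be purchased from myopic agents who disagree about what is good. We use the model of [7]. Arms have unknown attribute vectors, each agent weighs the attributes by a private preference vector, and every pull produces a public noisy observation of the pulled arm. A principal may attach a payment to each arm, but does not know who will receive the offer.

A review platform that discounts untested products is in this position. A discount large enough to attract a reluctant customer is also paid to customers who needed no persuading, and it draws others away from products that suit them. One might therefore expect private preferences to make exploration more expensive. The thesis of [7] points the other way: diverse agents do some exploring unprompted.

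We compare these effects on the scale introduced by Frazier, Kempe, Kleinberg and Kleinberg [4]. They consider identical agents, independent priors and a discount factor $\gamma$. They prove that a budget of $b\cdot\mathrm{OPT}$ guarantees a reward of $a\cdot\mathrm{OPT}$, up to an arbitrarily small loss, exactly when
$$\sqrt b+\sqrt{1-a}\ \ge\ \sqrt\gamma. \tag{1}$$
We take OPT to be the welfare of a planner who *sees every agent's preferences and dictates her choice*, and prove three results.

- **Identical agents are the worst case.** The guarantee (1) holds for every preference distribution, using only anonymous posted payments. No arm needs to be anyone's favorite, and utilities need not even be linear.
- **Heterogeneity gives new exact frontiers.** For preferences uniform on $[0,W]^m$ and $b\le\gamma$, the best possible guarantee is
$$a=1-\gamma+\gamma\left[\frac{2m+1}{m+1}\Big(\frac b\gamma\Big)^{\frac m{2m+1}}-\frac m{m+1}\cdot\frac b\gamma\right].$$
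For preferences on the unit sphere, however varied their directions, the frontier is exactly (1). Worst-case savings therefore require agents to differ in how much they care.
- **One quantile function governs every distribution.** It determines the frontier within a factor of 7.

Earlier work divides according to whether the principal can pay. With payments, the closest papers are [4] and [5]. The latter finds tight guarantees for agents who value money differently but agree about the arms. For agents who disagree about the arms, [7] and [3] bound undiscounted regret and payments when each arm is the favorite of a positive fraction of agents. Related models appear in [1, 13]. Those bounds concern a different objective, and ours do not subsume them. To our knowledge, no budget–reward frontier was known for agents who disagree about the arms.

From [4] we take the idea of running a good policy in slow motion, the comparison of two discount factors by censoring arms at random, and the "diamonds in the rough" instances. Two steps need new arguments. First, the principal cannot compensate an agent for her exact loss, because that loss is private. We use market-clearing prices instead. Second, skipping censored pulls breaks the match between agents and arms. We repair this by letting censored arms return at a rate that makes two error terms cancel exactly.

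Without payments, a principal can induce exploration by controlling information [9, 10], also when agents have several types [6]. Sufficiently diverse contexts can even make greedy choice efficient [2, 8]. Here all observations are public, and the first result assumes no diversity.

Section 2 defines the frontier. Section 3 gives the algorithm and bounds the budget it needs. Section 4 shows how much budget any policy needs.

## 2 Problem Setting

There are $N$ arms. Their attribute vectors $u_1,\dots,u_N\in\mathbb R^m_+$ are drawn independently from known priors with finite means. Agent $t=0,1,\dots$ has a private type $\theta_t$, drawn independently from a known distribution $F$ with compact support in $\mathbb R^m_+$ and mean $\bar\theta\ne0$. If she pulls arm $A_t$, she receives utility $\theta_t\cdot u_{A_t}$. Everyone then sees $A_t$ and $O_t=u_{A_t}+\epsilon_t$, where the $\epsilon_t\sim N(0,\sigma^2I_m)$ are independent and $\sigma\ge0$.

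Let $u_{i,t}$ be the posterior mean of $u_i$ before time $t$. The principal posts payments $c_{i,t}\ge0$ and lists the arms in some order. The agent pulls an arm maximizing $\theta_t\cdot u_{i,t}+c_{i,t}$, taking the first listed if there is a tie. A *policy* chooses the payments and the listing from the public history, possibly at random. For a fixed $\gamma\in(0,1)$, its reward and cost are
$$R=E\sum_{t\ge0}\gamma^t\,\theta_t\cdot u_{A_t},\qquad C=E\sum_{t\ge0}\gamma^t\,c_{A_t,t}.$$

We next describe the planner, who sees types but must still learn the attributes. A *rule* $x$ sends type $\theta$ to arm $i$ with probability $x_i(\theta)$. Its *shares*, and its value at attribute vectors $v=(v_1,\dots,v_N)$, are
$$q_i(x)=\int x_i\,dF,\qquad r(x,v)=\sum_i\int x_i(\theta)\,\theta\cdot v_i\,dF(\theta).$$
A *plan* $\pi$ chooses a rule $x_n$ at each step $n$, using earlier pulls, earlier observations and private randomness. Remembering past types would add nothing. Given the rules used and the arms pulled, past types are independent of the attributes and observations, so they can be redrawn privately.

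For $\eta\in[0,1)$, with the convention $0^0=1$, put
$$R_\eta(\pi)=\sum_{n\ge0}\eta^nE\,r(x_n,u),\qquad \mathrm{OPT}_\eta=\sup_\pi R_\eta(\pi)<\infty,\qquad \mathrm{OPT}=\mathrm{OPT}_\gamma .$$
Every policy induces a plan, so $R\le\mathrm{OPT}$.

An *instance* is a choice of $N$ and of priors with $\mathrm{OPT}>0$. The *frontier* of $F$ is
$$a_F(b)=\inf_{\text{instances}}\ \sup\left\{\frac R{\mathrm{OPT}}:\ \text{policies with }C\le b\cdot\mathrm{OPT}\right\},\qquad b\ge0 .$$

## 3 Algorithm and Upper Bound

In this section we convert an arbitrary plan into a policy. We first compress the plan so that it earns its reward sooner. We then execute the compressed plan slowly, by means of prices.

### 3.1 Our Algorithm

Let $x$ be a rule with shares $q$, and let $S$ be a set of arms with $q_S:=\sum_{i\in S}q_i>0$. Define a new rule by
$$x_i^S(\theta)=\mathbb 1\{i\in S\}\Big(x_i(\theta)+\frac{q_i}{q_S}\sum_{j\notin S}x_j(\theta)\Big). \tag{2}$$
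It redistributes the agents whom $x$ would send outside $S$. Its share for $i\in S$ is $q_i/q_S$.

> **Algorithm 1: Compressing a plan**
>
> *Input:* a plan $\pi$ and $\eta\in[0,\gamma)$. Put $\alpha=(1-\gamma)/(1-\eta)$.
>
> Declare each arm *real* with probability $\alpha$, independently, and initialize $S$ to the set of real arms. For a real arm, $\tilde u_i$ denotes the unknown $u_i$. For every other arm, draw $\tilde u_i$ privately from its prior.
>
> **For** $n=0,1,2,\dots$
>
> 1. Ask $\pi$ for its next rule $x_n$, and let $q$ be its shares.
> 2. With probability $q_S$ the step is *live*: serve the next agent using $x_n^S$, and let $I_n$ be the arm pulled.
> 3. Otherwise the step is *skipped*: serve nobody, and draw $I_n=i\notin S$ with probability $q_i/(1-q_S)$. Then add $I_n$ to $S$ with probability $1-\gamma$.
> 4. Tell $\pi$ that $I_n$ was pulled. If $I_n$ is real, pass on the actual observation. Otherwise pass on $\tilde u_{I_n}$ plus fresh noise.

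An arm added in step 3 does not become real. It uses up agents, but $\pi$ continues to receive simulated observations of it. Almost surely only finitely many steps are skipped, so Algorithm 1 defines a plan $\pi'$.

To set prices, fix estimates $v_1,\dots,v_N\in\mathbb R_+^m$, a probability vector $q$ and a speed $\rho\in(0,1)$. Let
$$\Phi(c)=\int\max_i(\theta\cdot v_i+c_i)\,dF(\theta).$$
The *quota prices* are a solution of the convex program
$$\min_{c\ge0}\ \Phi(c)-\rho\,q\cdot c. \tag{3}$$
This is the dual of an assignment problem, as in [12]. It extends to many arms the single-arm quantile payment of [7, Section 3.4]. Lemma 1 supplies a random listing under which these prices make arm $i$ be pulled with probability $z_i\ge\rho q_i$.

> **Algorithm 2: Executing a plan through prices**
>
> *Input:* a plan $\pi$ and $\rho\in(0,1)$.
>
> Put $\alpha=1-\gamma+\gamma\rho$ and $\eta=\gamma\rho/\alpha$. Let $\pi'$ be the plan given by Algorithm 1.
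>
> **For** $t=0,1,2,\dots$
>
> 1. Let $x^{(t)}$ be the current rule of $\pi'$, and let $q$ be its shares.
> 2. Post the quota prices for $v_i=u_{i,t}$, with the random listing of Lemma 1.
> 3. If the agent pulls $i$, then with probability $\rho q_i/z_i$ report $(i,O_t)$ to $\pi'$ and advance it by one step. Otherwise leave $\pi'$ unchanged.

The two definitions of $\alpha$ agree, since $1-\eta=(1-\gamma)/\alpha$.

### 3.2 Assumptions

The guarantee (1) needs nothing beyond Section 2. The improved frontiers use the following condition, which has a parameter $k\in(0,\infty]$.

**Assumption 1.** *If $k<\infty$, then $F(yA)\le y^kF(A)$ for all $y\ge1$ and all Borel sets $A\subseteq\mathbb R^m$. If $k=\infty$, nothing is assumed.*

We write $s=k/(k+1)$, with $s=1$ when $k=\infty$.

The main examples are $\theta=U^{1/k}Z$, where $U$ is uniform on $(0,1)$ and $Z$ is independent of $U$. These are the generalized unimodal distributions of [11]. They satisfy the assumption because
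$$F(yA)=y^k\,E\int_0^{1/y}\mathbb 1\{\xi Z\in A\}\,k\xi^{k-1}d\xi\le y^kF(A).$$
The uniform distribution on $[0,W]^m$ has this form, with $k=m$ and $\|Z\|_\infty=W$.

For general $F$ we use quantiles. A *menu value* is a function $g(\theta)=\max_{w\in D}\theta\cdot w$, where $D\subset\mathbb R^m_+$ is nonempty and compact. Write $\bar g=\int g\,dF$. For $\rho\in[0,1)$ and $b\ge0$, define
$$Q_g(\rho)=\sup\{c\ge0:F(g<c)\le\rho\},\qquad \omega(\rho)=\sup_{g:\,\bar g>0}\frac{Q_g(\rho)}{\bar g},$$
$$\rho_F(b)=\sup\{\rho\in[0,\tfrac12]:\rho^2\omega(\rho)\le b\}.$$
Markov's inequality gives $\omega(\rho)\le1/(1-\rho)$.

### 3.3 General Results

Define
$$a_k(b)=1-\gamma+\gamma\left[(1+s)\Big(\frac b\gamma\Big)^{\frac s{1+s}}-s\,\frac b\gamma\right]\quad\text{for }0\le b\le\gamma,$$
and $a_k(b)=1$ for $b>\gamma$. In particular $a_\infty(b)=1-(\sqrt\gamma-\sqrt b)^2$ for $b\le\gamma$, which is the boundary of (1).

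**Theorem 1.** *Suppose Assumption 1 holds. For every instance, plan $\pi$ and $\lambda>0$, Algorithm 2 with $\rho=(1+\lambda/s)^{-s}$ satisfies*
$$R-\lambda C\ \ge\ (1-\gamma+\gamma\rho)\,R_\gamma(\pi). \tag{4}$$
*Moreover, $a_F(b)\ge a_k(b)$ for all $b\ge0$. In particular, $a_F\ge a_\infty$ for every $F$.*

**Theorem 2.** *For every $F$ and $b\ge0$, we have $a_F(b)\ge\max\{1-\gamma,\ \rho_F(b)/2\}$.*

Both theorems rest on the following comparison of discount factors. For identical agents, its second statement is Theorem 1.2 of [4].

**Theorem 3.** *For $0\le\eta<\gamma$, the plan $\pi'$ of Algorithm 1 satisfies $R_\eta(\pi')\ge\alpha^2R_\gamma(\pi)$. Hence*
$$(1-\eta)^2\,\mathrm{OPT}_\eta\ \ge\ (1-\gamma)^2\,\mathrm{OPT}_\gamma .$$

We begin with two lemmas about a single period.

**Lemma 1.** *Program (3) has a minimizer $c$. There is a random listing under which the prices $c$ make arm $i$ be pulled with probability $z_i\ge\rho q_i$, with equality whenever $c_i>0$.*

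*Proof.* The function $\Phi$ is finite and convex on $\mathbb R^N$, and $\Phi(c)\ge\max_ic_i$. For $c\ge0$ the objective is therefore at least $(1-\rho)\max_ic_i$, so a minimizer exists. The optimality conditions give a subgradient $z\in\partial\Phi(c)$ such that $z_i\ge\rho q_i$, with equality whenever $c_i>0$.

It remains to realize $z$. Let $z^\ell(c)$ be the vector of pull probabilities under prices $c$ and listing $\ell$. By dominated convergence, the directional derivative of $\Phi$ in direction $d$ is
$$\Phi'(c;d)=\int\max\{d_i:\ i\text{ maximizes }\theta\cdot v_i+c_i\}\,dF=\max_\ell\ d\cdot z^\ell(c).$$
The last maximum is attained by listing the arms in decreasing order of $d_i$. Since $\Phi'(c;\cdot)$ is the support function of $\partial\Phi(c)$, that set is the convex hull of the vectors $z^\ell(c)$. Thus $z$ is a mixture of them. □

Taking the minimizer and the mixture of least norm makes these choices measurable in $(v,q)$.

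Let $P=c\cdot z$ be the expected payment at the quota prices. Let $Y=\Phi(c)-P$ be the expected estimated utility of the chosen arm.

**Lemma 2.** *Let $x$ be any rule with shares $q$.*

*(a) Under Assumption 1, $Y\ge r(x,v)+s(\rho^{-1/s}-1)P$.*

*(b) For every $F$, $P\le\dfrac{\rho\,\omega(\rho)}{1-\rho}\,Y$.*

*Proof.* (a) Lemma 1 gives $P=\rho\,q\cdot c$. An agent facing prices $yc$ does at least as well by choosing freely as by obeying $x$. Therefore
$$\Phi(yc)\ \ge\ r(x,v)+y\,q\cdot c\ =\ r(x,v)+yP/\rho\qquad(y\ge1). \tag{5}$$
For $k=\infty$, take $y=1$ and subtract $P$.

Now let $k<\infty$. Under a fixed listing, type $y\theta$ facing $yc$ chooses the same arm as type $\theta$ facing $c$. Assumption 1 thus gives $z^\ell(yc)\le y^kz^\ell(c)$ coordinatewise.

Each $z^\ell(yc)$ is a subgradient of $\Phi$ at $yc$. So wherever the convex function $y\mapsto\Phi(yc)$ is differentiable, its derivative equals $c\cdot z^\ell(yc)$ for every $\ell$. Averaging over the random listing bounds this derivative by $y^kP$. Integrating,
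$$\Phi(yc)\le\Phi(c)+P\,\frac{y^{k+1}-1}{k+1}.$$
Take $y=\rho^{-1/k}$, so that $y/\rho=y^{k+1}=\rho^{-1/s}$. Combining with (5),
$$Y=\Phi(c)-P\ \ge\ r(x,v)+P\,(\rho^{-1/s}-1)\Big(1-\frac1{k+1}\Big).$$

(b) Put $g(\theta)=\max_i\theta\cdot v_i$ and $c^*=\max_ic_i$. By Lemma 1, arms with positive payments are pulled with total probability at most $\rho$. An agent who pulls an unpaid arm has estimated utility at least $c^*$ for it. Hence
$$P\le\rho c^*,\qquad Y\ge(1-\rho)c^*,\qquad F(g<c^*)\le\rho .$$
The third inequality gives $c^*\le Q_g(\rho)\le\omega(\rho)\bar g$, also when $\bar g=0$. The first two give
$$\bar g=\Phi(0)\le\Phi(c)=Y+P\le Y/(1-\rho).$$
Substituting both bounds into $P\le\rho c^*$ finishes the proof. □

We turn to Algorithm 1. Let $S_n$ be the set $S$ at the start of step $n$, and let $L_n$ be the number of live steps before step $n$. Let $\mathcal H=(\tilde u,x_0,I_0,x_1,I_1,\dots)$ be the simulated run. The next lemma shows that, once paths are weighted by their discount, $S_n$ keeps its initial distribution whatever $\pi$ does. This is the reason for the return probability $1-\gamma$.

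**Lemma 3.** *The simulated run $\mathcal H$ has the law of an ordinary run of $\pi$. For every $n$ and every set $S$ of arms,*
$$E\big[\eta^{L_n}\mathbb 1\{S_n=S\}\mid\mathcal H\big]=\gamma^n\,\alpha^{|S|}(1-\alpha)^{N-|S|}.$$

*Proof.* Toss in advance, separately for each arm, the coins that decide whether it is added in step 3. Let $\tau_i=0$ if arm $i$ is real. Otherwise let $\tau_i$ be the index of its first successful coin. The $\tau_i$ are independent, with
$$\Pr(\tau_i=0)=\alpha,\qquad \Pr(\tau_i=j)=(1-\alpha)(1-\gamma)\gamma^{j-1}\quad(j\ge1).$$

Condition on $\tau=(\tau_i)$. Since the arms are independent, $\tilde u$ has the prior law. Given also $\tilde u$ and the past, $I_n=i$ has probability $q_i(x_n)$, whether or not $i\in S_n$. The reported observation is $\tilde u_{I_n}$ plus fresh noise. So $\mathcal H$ has the law of an ordinary run for every value of $\tau$. In particular it is independent of $\tau$.

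Now condition on $\mathcal H$, and let $l_i$ count the occurrences of $i$ among $I_0,\dots,I_{n-1}$. Then $i\in S_n$ exactly when $\tau_i\le l_i$, and $L_n=\sum_i(l_i-\tau_i)^+$. The expectation therefore factors over arms.

An arm outside $S$ contributes $\Pr(\tau_i>l_i)=(1-\alpha)\gamma^{l_i}$. Since $(1-\alpha)(1-\gamma)=\alpha(\gamma-\eta)$, an arm in $S$ contributes
$$\alpha\eta^{l_i}+\alpha(\gamma-\eta)\sum_{j=1}^{l_i}\gamma^{j-1}\eta^{l_i-j}=\alpha\gamma^{l_i}.$$
Multiply these factors and use $\sum_il_i=n$. □

*Proof of Theorem 3.* By construction,
$$R_\eta(\pi')=\sum_nE\big[\eta^{L_n}\mathbb 1\{n\text{ live}\}\,r(x_n^{S_n},u)\big].$$
Real arms have $u_i=\tilde u_i$, and all utilities are nonnegative. Thus
$$r(x_n^{S_n},u)\ \ge\ r(x_n^{S_n},\tilde u)-\sum_{i\in S_n\setminus S_0}\bar\theta\cdot\tilde u_i .$$
Let $G_1$ and $G_2$ be the expected discounted totals, over live steps, of the two terms on the right. Then $R_\eta(\pi')\ge G_1-G_2$. We compute both in terms of the finite quantity
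$$V=\sum_n\gamma^nE\big[\bar\theta\cdot\tilde u_{I_n}\big]=\sum_n\gamma^nE\sum_iq_i(x_n)\,\bar\theta\cdot\tilde u_i .$$

*The first total.* Given $\tilde u$ and the past, step $n$ is live with probability $q_{S_n}$. So
$$G_1=\sum_nE\big[\eta^{L_n}\,q_{S_n}\,r(x_n^{S_n},\tilde u)\big],$$
where terms with $q_{S_n}=0$ are zero. By Lemma 3, we may replace $\eta^{L_n}$ by $\gamma^n$ and $S_n$ by a set $S$ that is independent of $\mathcal H$ and contains each arm independently with probability $\alpha$. For any fixed rule $x$, conditioning on $i\in S$ in (2) gives
$$E_S\big[q_Sx_i^S\big]=\alpha\Big[\big(q_i+\alpha(1-q_i)\big)x_i+(1-\alpha)q_i(1-x_i)\Big]=\alpha^2x_i+\alpha(1-\alpha)q_i .$$
Multiplying by $\theta\cdot\tilde u_i$, integrating and summing, we obtain
$$G_1=\alpha^2R_\gamma(\pi)+\alpha(1-\alpha)V .$$

*The second total.* An arm added at step $n$ is charged at every later live step. Those steps carry the discounts $\eta^{L_n},\eta^{L_n+1},\dots$. Therefore
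$$G_2=\frac{1-\gamma}{1-\eta}\sum_nE\big[\eta^{L_n}\mathbb 1\{I_n\notin S_n\}\,\bar\theta\cdot\tilde u_{I_n}\big]=\alpha(1-\alpha)V,$$
again by Lemma 3.

The terms in $V$ cancel, leaving $R_\eta(\pi')\ge\alpha^2R_\gamma(\pi)$. Taking the supremum over $\pi$ gives the second statement. □

The last lemma adapts the time expansion of [4]. Let $Y_t$ and $P_t$ be the values of $Y$ and $P$ in period $t$ of Algorithm 2.

**Lemma 4.** *Algorithm 2 has $R=\sum_t\gamma^tEY_t$ and $C=\sum_t\gamma^tEP_t$. Moreover,*
$$\sum_t\gamma^tE\,r\big(x^{(t)},(u_{i,t})_i\big)\ \ge\ \alpha R_\gamma(\pi).$$

*Proof.* The principal's private draws and the agents' choices depend on $u$ only through past observations. So the mean of $u_i$, given everything the principal knows at time $t$, is $u_{i,t}$. This gives the formulas for $R$ and $C$. It also lets us replace $(u_{i,t})_i$ by $u$ in the displayed sum.

Condition on $u$ and on everything before the listing is drawn at time $t$. The plan $\pi'$ advances with reported arm $i$ with probability $\rho q_i(x^{(t)})$, and it then receives a fresh observation of $u_i$. These probabilities depend only on the state of $\pi'$, and they sum to $\rho$. Hence $\pi'$ performs an ordinary run, driven by an independent clock that ticks with probability $\rho$ in each period. Writing $x'_n$ for its rules,
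$$\sum_t\gamma^tE\,r(x^{(t)},u)=\sum_nE\,r(x'_n,u)\sum_{t\ge n}\gamma^t\binom tn\rho^n(1-\rho)^{t-n}.$$
The inner sum equals $(\gamma\rho)^n/\alpha^{n+1}=\eta^n/\alpha$. The total is thus $R_\eta(\pi')/\alpha$, and Theorem 3 applies. □

We can now prove the two guarantees.

*Proof of Theorem 1.* Our choice of $\rho$ gives $s(\rho^{-1/s}-1)=\lambda$. By Lemma 2(a),
$$Y_t-\lambda P_t\ge r\big(x^{(t)},(u_{i,t})_i\big)\ge0 .$$
So $C$ is finite, and Lemma 4 yields (4).

We pass to budgets by duality, as in [4, 5]. Differentiating in $\lambda$ shows that
$$a_k(b)=\inf_{\lambda>0}\big[1-\gamma+\gamma(1+\lambda/s)^{-s}+\lambda b\big]. \tag{6}$$
Fix an instance, and let $h(b)$ be the supremum of $R/\mathrm{OPT}$ subject to $C\le b\cdot\mathrm{OPT}$. This function is bounded and nondecreasing. It is concave because policies can be mixed. So at any $b>0$ it has a supergradient $\lambda\ge0$, and every policy of finite cost satisfies
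$$h(b)\ \ge\ (R-\lambda C)/\mathrm{OPT}+\lambda b .$$
If $\lambda>0$, apply (4) with $R_\gamma(\pi)\to\mathrm{OPT}$ and use (6) to get $h(b)\ge a_k(b)$. If $\lambda=0$, then $h(b)\ge R/\mathrm{OPT}$ for every policy of finite cost. Applying (4) with multipliers tending to zero then gives $h(b)=1$.

For $b=0$, offer nothing. By Jensen's inequality, each agent's expected utility is at least $\int\max_i\theta\cdot Eu_i\,dF=\mathrm{OPT}_0$. Theorem 3 gives $\mathrm{OPT}_0\ge(1-\gamma)^2\mathrm{OPT}$, so $R\ge(1-\gamma)\mathrm{OPT}$. □

*Proof of Theorem 2.* Theorem 1 gives $a_F(b)\ge1-\gamma$. Let $\rho\in(0,\frac12]$ satisfy $\rho^2\omega(\rho)\le b$. Since $\alpha>\rho$, some plan has $\alpha R_\gamma(\pi)\ge\rho\,\mathrm{OPT}$. By Lemma 2 with $k=\infty$ and Lemma 4, Algorithm 2 then has
$$R\ge\rho\,\mathrm{OPT},\qquad C\le2\rho\,\omega(\rho)R .$$
Run it with probability $\rho\,\mathrm{OPT}/(2R)$, and otherwise never pay. The reward is at least $\rho\,\mathrm{OPT}/2$, and the cost is at most $\rho^2\omega(\rho)\mathrm{OPT}\le b\cdot\mathrm{OPT}$. Take the supremum over $\rho$. □

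### 3.4 Practical Issues

Inequality (4) does not require an optimal plan. A platform can supply any personalized recommendation algorithm as $\pi$, and the guarantee is relative to that algorithm's reward. Each period's prices come from one convex program in $N$ variables.

Theorem 3 and the case $k=\infty$ of Theorem 1 use neither linearity nor Gaussian noise. They hold for any type space and any nonnegative integrable utilities $f_i(\theta,u_i)$. In the proofs, replace $\theta\cdot v_i$ by the posterior mean of $f_i(\theta,u_i)$, and replace $\bar\theta\cdot\tilde u_i$ by $\int f_i(\theta,\tilde u_i)\,dF$. The observations of arm $i$ need only be conditionally i.i.d., with a law determined by $u_i$.

One feature of the model in [7] is essential: what a pull reveals does not depend on who pulls. Proposition 1 below shows that the guarantee collapses without it.

## 4 Lower Bound

In this section we construct instances showing that Theorem 1 is exact for every $k$, and that Theorem 2 is within a factor of 7 for every $F$. Both statements hold at every noise level $\sigma$.

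**Theorem 4.**

*(a) Let $k\in(0,\infty]$ and $\theta=U^{1/k}Z$, where $U$ is uniform on $(0,1)$ and independent of $Z$. If $g(Z)=1$ almost surely for some menu value $g$, then $a_F(b)=a_k(b)$ for all $b\ge0$.*

*(b) For every $F$ and $b\ge0$, we have $a_F(b)\le1-\gamma+3\rho_F(b)$.*

On $\mathbb R_+^m$, both $\|\theta\|_\infty/W$ and $\|\theta\|_2$ are menu values. So part (a) gives $a_F=a_m$ for the uniform distribution on $[0,W]^m$. It gives $a_F=a_\infty$ for every distribution on the nonnegative part of the unit sphere.

The proof uses the diamonds of [4], together with known arms whose value varies across agents.

**Lemma 5.** *Let $g$ be a menu value and let $\beta,\lambda>0$. Put*
$$\Gamma=\bar g+\sup_{c\ge0}\ \sup_{B\subseteq\{g\le c\}}\int_B(\beta-g-\lambda c)\,dF,$$
*where $B$ ranges over Borel sets. Then $a_F(b)\le1-\gamma+\gamma\Gamma/\beta+\lambda b$.*

*Proof.* Fix a small $\varepsilon>0$. Choose a finite subset $D'$ of the set defining $g$ such that $\max_{w\in D'}\theta\cdot w\ge g(\theta)-\varepsilon$ on the support of $F$. Choose $v_0\in\mathbb R^m_+$ with $\bar\theta\cdot v_0=\mu:=\beta(1-\gamma)/\gamma$.

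The instance has a known arm $v_0+w$ for each $w\in D'$. It also has $n$ risky arms. Each risky arm equals $Mv_0$ with probability $1/M$, and equals $0$ otherwise.

Consider the plan that tries risky arms one at a time and stays forever with the first whose observation is closer to $Mv_0$ than to $0$. Fix $t<n$ and let $M\to\infty$. The probability that the plan is still searching at time $t$ tends to 1, and a good arm is recognized with probability tending to 1. So each of the first $t+1$ risky arms contributes $\mu-o(1)$ to the expected utility at time $t$. Since $\sum_t(t+1)\gamma^t=(1-\gamma)^{-2}$, we can choose $n$ and then $M$ so that
$$(1-\gamma)\,\mathrm{OPT}\ \ge\ \frac\mu{1-\gamma}-\varepsilon\ =\ \frac\beta\gamma-\varepsilon . \tag{7}$$

Now take any policy with $C\le b\cdot\mathrm{OPT}$. Let $\mathcal E_t$ be the event that agent $t$ pulls a previously untried risky arm. Such an arm has conditional mean $v_0$. A known arm gives utility at most $\theta_t\cdot v_0+g(\theta_t)$. A previously tried risky arm gives at most the sum of $\theta_t\cdot u_i$ over all previously tried risky arms, and that sum has expectation $\mu\sum_{j<t}\Pr(\mathcal E_j)$. Hence
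$$E[\theta_t\cdot u_{A_t}]\ \le\ \mu+\bar g-E[g(\theta_t)\mathbb 1_{\mathcal E_t}]+\mu\sum_{j<t}\Pr(\mathcal E_j).$$

Let $c_t^*$ be the largest payment on an untried risky arm, or zero if none remains. These arms share the same mean, so on $\mathcal E_t$ the principal pays $c_t^*$. Summing over $t$ and using $\mu\gamma/(1-\gamma)=\beta$,
$$R-\lambda C\ \le\ \sum_t\gamma^t\Big(\mu+\bar g+E\big[(\beta-g(\theta_t)-\lambda c_t^*)\mathbb 1_{\mathcal E_t}\big]\Big).$$

On $\mathcal E_t$ the agent weakly prefers her arm to every known arm, so $g(\theta_t)\le c_t^*+\varepsilon$. Condition on the history, the payments and the listing, and apply the definition of $\Gamma$ with $c=c_t^*+\varepsilon$. This gives
$$(1-\gamma)(R-\lambda C)\le\mu+\Gamma+\lambda\varepsilon .$$
By (7),
$$\frac R{\mathrm{OPT}}\le\frac{\mu+\Gamma+\lambda\varepsilon}{\beta/\gamma-\varepsilon}+\lambda b .$$
Let $\varepsilon\to0$. □

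*Proof of Theorem 4.* (a) Assumption 1 holds, so Theorem 1 gives $a_F\ge a_k$. For the converse, fix $\lambda>0$ and put $\rho=(1+\lambda/s)^{-s}$ and $\beta=1/\rho$.

Here $g(\theta)=U^{1/k}$, so $\bar g=s$. If $B\subseteq\{g\le c\}$ has probability $p>0$, then $c\ge p^{1/k}$ and
$$\int_Bg\,dF\ge\int_0^p\xi^{1/k}d\xi=s\,p^{1/s}.$$
Since $s+\lambda=s\rho^{-1/s}$, it follows that
$$\Gamma\ \le\ s+\sup_{p\ge0}\Big[\frac p\rho-s\Big(\frac p\rho\Big)^{1/s}\Big]\ \le\ 1 .$$
The last step is the weighted AM–GM inequality $y\le sy^{1/s}+1-s$. Lemma 5 now gives $a_F(b)\le1-\gamma+\gamma\rho+\lambda b$. Take the infimum over $\lambda$ and use (6).

(b) If $\rho_F(b)=\frac12$, the bound exceeds 1. Otherwise take $\rho\in(\rho_F(b),\frac12]$, so that $\rho^2\omega(\rho)>b$. After rescaling, there is a menu value with $\bar g=1$ whose quantile $Q=Q_g(\rho)$ satisfies $\rho^2Q>b$.

Put $\beta=1/\rho$ and $\lambda=\beta/Q$. If $c\ge Q$, the integrand in $\Gamma$ is nonpositive. If $c<Q$, then $F(g\le c)\le\rho$, so the integral is at most $\beta\rho=1$. Thus $\Gamma\le2$, and Lemma 5 gives
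$$a_F(b)\le1-\gamma+2\rho+\frac b{\rho Q}\le1-\gamma+3\rho .$$
Let $\rho$ decrease to $\rho_F(b)$. □

The exponent found for the cube does not depend on uniformity.

**Corollary 1.** *Let $F$ be supported on $[0,W]^m$, with a density lying between two positive constants whose ratio is $K$. For $0\le b\le1$,*
$$a_F(b)=\Theta\big(1-\gamma+b^{m/(2m+1)}\big),$$
*with constants depending only on $K$.*

*Proof.* By Theorems 2 and 4(b), it suffices to show that
$$(\rho/K)^{1/m}\le\omega(\rho)\le2(2K\rho)^{1/m}\qquad(0\le\rho\le\tfrac12).$$
For the first inequality, take $g=\|\theta\|_\infty/W$. Then $\bar g\le1$ and $F(g<c)\le Kc^m$.

For the second, any $g$ with $\bar g>0$ has $F(g<2\bar g)\ge\frac12$. Shrinking this set by a factor $y\in(0,1]$ gives $F(g<2y\bar g)\ge y^m/(2K)$. This proves the inequality when $2K\rho<1$. When $2K\rho\ge1$, it follows from $\omega(\rho)\le2$. □

Finally, suppose that what a pull reveals depends on the agent's private type. Then no fixed relative budget secures a constant fraction of the planner's reward as $\gamma\to1$.

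**Proposition 1.** *Modify the model so that only some types produce observations. For every $\gamma\ge3/4$ there is an instance with two types on which, for every $b\ge0$, every policy with $C\le b\cdot\mathrm{OPT}$ has*
$$R\le(7+b)(1-\gamma)^{1/3}\,\mathrm{OPT}.$$

*Proof.* Let $\sigma=0$ and $\delta=(1-\gamma)^{2/3}$. With probability $\delta$ an agent has type $(0,1)$ and produces an observation; call her a reviewer. All other agents have type $(1,0)$ and produce none. There is one known arm $(0,1/\delta)$. There are $n$ risky arms, each equal to $(M,0)$ with probability $1/M$ and to $0$ otherwise.

The planner can send reviewers to unreviewed risky arms, and everyone else to a good arm once one is found. As $M\to\infty$, this earns at least $(1-\delta)\delta t-o(1)$ at each time $t<n$. Since $(1-\delta)\gamma>1/3$, suitable $n$ and $M$ give
$$\mathrm{OPT}\ge\frac\delta{3(1-\gamma)^2}.$$

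Under a policy, a reviewer pulls a risky arm only if some payment is at least $1/\delta$. In such a period, every type obtains estimated utility plus payment of at least $1/\delta$. So the expected discounted number of these periods is at most $\delta(R+C)$. The expected discounted number of reviews of risky arms is then at most $\delta^2(R+C)$.

As in Lemma 5, the expected utility at time $t$ is at most 2 plus the expected number of risky arms reviewed before $t$. Using $R+C\le(1+b)\mathrm{OPT}$,
$$\frac R{\mathrm{OPT}}\le\frac{2+\delta^2(1+b)\,\mathrm{OPT}}{(1-\gamma)\,\mathrm{OPT}}\le\frac{6(1-\gamma)}\delta+\frac{(1+b)\delta^2}{1-\gamma}=(7+b)(1-\gamma)^{1/3}.\qquad\square$$

## 5 Conclusion

When reviews describe the arm rather than the reviewer, the frontier of [4] survives arbitrary private heterogeneity, even against a planner who sees every type. Dispersion in the strength of preferences improves the frontier. We found the improvement exactly for a family that includes the uniform distribution on the cube, and we found the frontier within a factor of 7 for every distribution. An exact formula for arbitrary $F$ remains open.
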